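# The Price of Nonlinearity in Online Optimization with Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which a move from $y_{t-1}$ to $y_t$ is charged according to $\|y_t-\delta(y_{t-1})\|$ for a known map $\delta$. For squared charges and $m$-strongly convex hitting costs, Pan, Shi, Lin and Wierman proved a competitive ratio that depends on $\delta$ only through its Lipschitz constant. A linear map attains their bound, so nonlinearity appears to be free. We show that it stops being free under two natural strengthenings of their theorem.

First, suppose the iterates of $\delta$ are uniformly Lipschitz. Linear maps then admit ratio $O(m^{-1/2})$. For nonlinear maps on $\mathbb R^d$, we show that the worst-case deterministic ratio lies between $\Omega(m^{-(d-1)/(d+1)})$ and $O(m^{-d/(d+1)})$.

Second, suppose the square is removed, as in convex body chasing. Every affine nonexpansive map admits a $d$-competitive algorithm. For the nonexpansive planar map $\delta(x,z)=(\sin x,\cos x)$, no algorithm is competitive, even with randomization.

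## 1 Introduction

We consider online optimization with a nonlinear switching cost. In each round a learner sees a convex hitting cost $f_t$ and chooses $y_t\in\mathbb R^d$. It pays $f_t(y_t)$, plus a charge for deviating from $\delta(y_{t-1})$, the point to which known dynamics would have carried it. The case $\delta(y)=y$ is smoothed online convex optimization. A general $\delta$ models the control of a fully actuated nonlinear system.

Pan et al. [1] introduced this problem with the charge $\frac12\|y_t-\delta(y_{t-1})\|^2$. For $m$-strongly convex hitting costs, an $L$-Lipschitz map with $L\ge1$, and no delay, they bound the competitive ratio of Regularized Online Balanced Descent (ROBD) by

$$
\frac12\left(1+\frac{L^2-1}{m}+\sqrt{\Big(1+\frac{L^2-1}{m}\Big)^2+\frac4m}\right)\le 1+\frac{L^2-1}{m}+\frac1{\sqrt m}. \tag{1}
$$

This is [1, Lemma 7] with the best parameter $\lambda$; compare [1, Corollary 2]. The linear map $\delta(y)=Ly$ attains the left side exactly. We ask how far this agreement between linear and nonlinear dynamics extends.

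The first question concerns the term $(L^2-1)/m$. The example that forces it is exponentially unstable. Many systems have $L>1$ only because of a transient, and never amplify an error by more than a constant. For linear systems of this kind, a change of coordinates removes the term and leaves $O(m^{-1/2})$. Is the same improvement available for nonlinear systems?

The second question concerns the square. Much of the literature charges the norm of the movement, with convex body chasing as the central example. When $\delta(y)=y$, convexity alone then gives a finite ratio. Does it still suffice under nonlinear dynamics that never increase distances?

### 1.1 Contributions

The answer to both questions is no. The table gives our bounds on the optimal deterministic ratio for the worst map in each class, for $d\ge2$. In the first row, $d$ and $\Lambda>1$ are fixed. In the last row, $U=(1-L^2)^{-1/2}$.

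| Charge | Assumption on $\delta$ | Linear $\delta$ | Nonlinear $\delta$ |
|---|---|---|---|
| squared | all iterates $\Lambda$-Lipschitz | $O(m^{-1/2})$ | $\Omega(m^{-\frac{d-1}{d+1}})$ and $O(m^{-\frac d{d+1}})$ |
| norm | $1$-Lipschitz | at most $d$ | infinite, even with randomization |
| norm | $L$-Lipschitz, $L<1$ | at most $d$ | $\Omega(U^{\frac{d-1}{d+1}})$ and at most $U$ |

The first lower bound uses maps with $\delta\circ\delta=\delta$. In dimension $\log_2(1/m)$, it shows that these maps already force the term $(L^2-1)/m$ in (1). The second follows from a local criterion: at a fixed point, any nonzero second derivative along a direction fixed by the Jacobian rules out competitive algorithms.

All three lower bounds use one mechanism. We place points that are fixed, or nearly fixed, by $\delta$ on a paraboloid, and request convex hulls of subsets of them. The dynamics push the other points of such a hull outward. The learner must either pay in every round or stay near a vertex. A convex request therefore acts as a request for an arbitrary finite set.

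## 2 Model and Preliminaries

An instance has a known map $\delta:\mathbb R^d\to\mathbb R^d$ and a starting point $y_0$. Norms are Euclidean for vectors and spectral for matrices. We use two models.

* **Squared model.** In round $t$ the learner sees an $m$-strongly convex $f_t:\mathbb R^d\to\mathbb R_{\ge0}$, chooses $y_t$, and pays $f_t(y_t)+\frac12\|y_t-\delta(y_{t-1})\|^2$. This is the model of [1] with memory one and no delay. Delay only withholds information, so lower bounds here hold under every delay.
* **Norm model.** In round $t$ the learner sees a nonempty compact convex set $K_t$, chooses $y_t\in K_t$, and pays $\|y_t-\delta(y_{t-1})\|$.

We write $c_t$ for the learner's cost in round $t$. An algorithm is *$\rho$-competitive* if there is a constant $\beta$ such that
$$\mathbb E\,\mathrm{cost}(ALG)\le\rho\,\mathrm{cost}(OPT)+\beta$$
on every request sequence. Our lower bounds allow any $\beta$ and any $y_0$. Our upper bounds have $\beta=0$.

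We call $\delta$ *nonexpansive* if it is $1$-Lipschitz, and *$\Lambda$-stable* if every iterate $\delta^j$, $j\ge0$, is $\Lambda$-Lipschitz. It is a *retraction* if $\delta\circ\delta=\delta$. An $L$-Lipschitz retraction with $L\ge1$ is $L$-stable.

For nonexpansive $\delta$, lower bounds in the norm model also hold with the finite hitting costs $2\,\mathrm{dist}(\cdot,K_t)$ in place of constraints. Indeed, projecting $y_t$ onto $K_t$ adds at most $2\,\mathrm{dist}(y_t,K_t)$ to the total switching cost.

**Example 1 (Drift toward a circle).** For $0<\theta\le1$, let
$$\delta_\theta(x,z)=(1-\theta)(x,z)+\theta(\sin x,\cos x).$$
This map is analytic. It is nonexpansive because it averages two nonexpansive maps. It differs from the identity by a $2\theta$-Lipschitz term. At the fixed point $(0,1)$, its Jacobian fixes $e_1$, and its second derivative along $e_1$ is $(0,-\theta)$.

### 2.1 Related Work

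For $\delta(y)=y$, Goel et al. [2] introduced ROBD and showed that the optimal ratio in the squared model is $\Theta(m^{-1/2})$ as $m\to0$. Shi et al. [3] treated linear dynamics, and Pan et al. [1] treated nonlinear dynamics and delay. The lower bounds in [1] use either an expanding linear map or a Lipschitz constant that tends to infinity. We know of no earlier lower bound exceeding order $m^{-1/2}$ for $\Lambda$-stable maps with fixed $\Lambda$. For identity dynamics and nonconvex hitting costs with quadratic growth, ratio $O(1/m)$ is achievable [4, 5]; see [6] for recent work on convex costs with quadratic growth.

Convex body chasing is the norm model with $\delta(y)=y$. It was posed by Friedman and Linial [7] and shown to have a finite ratio in every dimension by Bubeck et al. [8]. Argue et al. [9] obtained $O(d)$ and Sellke [10] obtained $d$. Christianson [11] recently proved a matching $\Omega(d)$ bound. The impossibility result closest in spirit to ours is that of Bubeck, Rabani and Sellke [12], for convex chasing with several servers in dimension at least two. Our setting has one server, and the obstruction comes from the dynamics.

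We borrow several tools. Lifting to a paraboloid is classical in computational geometry [13]. The crossing estimate in Section 4.1 is a discrete form of the Modica–Mortola inequality [14]. Section 4.2 reduces from the randomized server lower bound of Bubeck, Coester and Rabani [15]. Section 4.3 averages over offline solutions as in Manasse, McGeoch and Sleator [16]. The upper bounds use Sellke's functional Steiner point [10], a projection argument like that of [17], and the space-filling-curve ordering of [18].

## 3 Separating Nonlinear from Linear Switching Cost

We state the lower bounds for the two models, and then the upper bounds with which they should be compared. Throughout, $c_0>0$ is an absolute constant.

### 3.1 Main Result: Squared Switching Cost

**Theorem 1.** *Let $d\ge2$ and $1<L\le\sqrt2$. The following hold in the squared model, even if the hitting costs are $(1+m)$-strongly smooth.*

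*(a) For each $0<m\le L^2-1$, there is an $L$-Lipschitz retraction of $\mathbb R^d$ for which every deterministic algorithm has ratio at least*
$$c_0\left(\frac{L^2-1}{m}\right)^{\frac{d-1}{d+1}}.$$

*(b) There is a single $L$-Lipschitz retraction of $\mathbb R^d$ for which, for every $0<m\le L^2-1$, every deterministic algorithm has ratio at least $c_0\big((L^2-1)/m\big)^{1-2/d}$.*

The exponent exceeds $1/2$ from $d=4$ on in part (a), and from $d=5$ on in part (b). When $d\ge\log_2(1/m)$, we have $((L^2-1)/m)^{2/(d+1)}\le4$. Combining part (a) with (1) then gives matching bounds.

**Corollary 2.** *Let $\sqrt m\le L^2-1\le1$ and $d\ge\max\{2,\log_2(1/m)\}$. In the worst case over $L$-Lipschitz retractions of $\mathbb R^d$, the optimal deterministic ratio is $\Theta((L^2-1)/m)$, with absolute constants.*

In this range, (1) cannot be improved beyond a constant factor, even for dynamics that come to rest after one step.

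### 3.2 Main Result: Norm Switching Cost

**Theorem 3.** *Let $\delta:\mathbb R^d\to\mathbb R^d$ be nonexpansive and $C^2$ near a fixed point $p$. Suppose that some unit vector $e$ satisfies*
$$D\delta(p)e=e\qquad\text{and}\qquad D^2\delta(p)[e,e]\ne0.$$
*Then no randomized algorithm has a finite competitive ratio in the norm model, even if all requests lie in a prescribed neighborhood of $p$.*

The theorem applies to every map in Example 1. Planar convex body chasing therefore loses its finite ratio under a perturbation of the identity that is analytic, preserves nonexpansiveness, and has arbitrarily small Lipschitz constant.

Strict contraction restores a finite ratio. However, the ratio grows polynomially in $1/(1-L)$, already in the plane.

**Theorem 4.** *For $d\ge2$ and $0<L<1$, there is an $L$-Lipschitz map of $\mathbb R^d$ for which every deterministic algorithm in the norm model has ratio at least*
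$$c_0\left(\frac1{\sqrt{1-L^2}}\right)^{\frac{d-1}{d+1}}.$$

### 3.3 Tightness and Comparison with Linear Switching Cost

**Theorem 5.** *Consider the squared model with $d\ge2$, $0<m\le1$ and a $\Lambda$-stable map $\delta$.*

*(a) If $\delta$ is linear, there is a deterministic algorithm with ratio $O_{d,\Lambda}(m^{-1/2})$. If $\delta$ is also a retraction, the constant depends only on $\Lambda$.*

*(b) For arbitrary $\delta$, there is a deterministic algorithm with ratio $O_{d,\Lambda}(m^{-d/(d+1)})$.*

Part (a) shows that nonlinearity is responsible for Theorem 1. Part (b) shows that the exponent in Theorem 1(a) is within $1/(d+1)$ of the truth. For stable maps with $L>1$, it also improves the dependence of (1) on $m$ in every fixed dimension.

**Theorem 6.** *Consider the norm model.*

*(a) If $\delta(y)=Ay+b$ with $\|A\|\le1$, there is a deterministic $d$-competitive algorithm.*

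*(b) Let the greedy algorithm project $\delta(y_{t-1})$ onto $K_t$. It is $(1-L^2)^{-1/2}$-competitive if $\delta$ is $L$-Lipschitz with $L<1$. It is $1$-competitive if $d=1$ and $\delta$ is nonexpansive.*

Thus the conclusion of Theorem 3 fails for affine maps, for strict contractions, and on the line. Moreover, Theorem 4 is tight up to an absolute constant once $d\ge\log_2\frac1{1-L^2}$.

## 4 Proofs

We prove the three lower bounds here. The upper bounds and one auxiliary lemma are proved in the Appendix.

Write points of $\mathbb R^n\times\mathbb R$ as $(x,z)$. Given $\kappa>0$ and a nonempty finite set $S'\subset\mathbb R^n$, define
$$P_s=(s,\kappa\|s\|^2),\qquad K(S')=\mathrm{conv}\{P_s:s\in S'\}.$$
For $a\in\mathbb R^n$, define the affine function
$$\ell_a(x,z)=z-2\kappa\langle a,x\rangle+\kappa\|a\|^2 .$$

**Lemma 7.** *On $K(S')$ we have $\ell_a\ge\kappa\,\mathrm{dist}(a,S')^2$. If $\|a\|\le1$ and $\kappa\le\frac12$, then $\ell_a$ is $\sqrt2$-Lipschitz.*

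*Proof.* The first claim holds because $\ell_a$ is affine and $\ell_a(P_s)=\kappa\|s-a\|^2$. For the second, $\|\nabla\ell_a\|^2=1+4\kappa^2\|a\|^2\le2$. ∎

For $0<r\le1$, let $S_r$ be a maximal subset of the closed unit ball of $\mathbb R^n$ that contains $0,\pm e_1$ and has pairwise distances at least $r$. The balls of radius $r$ around its points cover the unit ball, so
$$|S_r|\ge\max\{3,r^{-n}\}. \tag{2}$$

### 4.1 Proof of Theorem 1

The adversary deletes points of $S_r$ as the learner approaches them. The offline solution knows which point will survive and travels there slowly in advance. We prove part (a) first.

**The map.** Put
$$n=d-1,\quad \epsilon=\sqrt{L^2-1},\quad \kappa=\epsilon/3,\quad \tau=\lceil m^{-1/2}\rceil,\quad r=(\epsilon\tau)^{-1/(n+2)}.$$
Since $m\le\epsilon^2$, we have $r\le1$. Let $S=S_r$, and let $\bar x$ denote the projection of $x$ onto the unit ball. Define
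$$\phi(x)=\kappa\big(\|\bar x\|^2-\mathrm{dist}(\bar x,S)\big),\qquad \delta(x,z)=(x,\phi(x)).$$
The function $\phi$ is $3\kappa$-Lipschitz, so $\delta$ is an $L$-Lipschitz retraction. It fixes the graph of $\phi$, which contains $P_s$ for every $s\in S$. In particular it fixes $P_0=0$.

**The requests.** The hitting costs are
$$f_t(y)=\frac m2\|y\|^2+\frac12\mathrm{dist}(y,K_t)^2$$
for closed convex sets $K_t$. They are $m$-strongly convex and $(1+m)$-strongly smooth. Write $y_t=(x_t,z_t)$. The adversary repeats the following phase.

1. For $\tau$ rounds, take $K_t=\mathbb R^d$.
2. Declare all points of $S$ alive. In each round $t$, if $\bar x_{t-1}$ is within $r/4$ of a live point, delete that point, which is unique. Then take $K_t=K(S^t)$, where $S^t$ is the live set. End this stage after $\tau$ rounds, or earlier after a round with $|S^t|=1$.
3. For $\tau$ rounds, take $K_t=\mathbb R^d$.

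**The offline cost.** Let $s$ survive stage 2. In stage 1, move from $0$ to $P_s$ through the points $(js/\tau,\phi(js/\tau))$, $j=1,\dots,\tau$. Stay at $P_s$ in stage 2, and retrace the path in stage 3.

Each of the $2\tau$ moves costs at most $L^2/(2\tau^2)\le\tau^{-2}$. Every visited point lies in $K_t$ and has norm at most $\sqrt2$, so each hitting cost is at most $m\le4\tau^{-2}$. A phase therefore costs at most $14/\tau$. Starting at $y_0$ instead of $0$ adds a constant, once.

**The learner's cost per round.** Let $t$ be a round of stage 2, and put $a=\bar x_{t-1}$. Since $\langle a,x_{t-1}\rangle\ge\|a\|^2$, we have
$$\ell_a(\delta(y_{t-1}))\le-\kappa\,\mathrm{dist}(a,S).$$
Lemma 7 then gives
$$\mathrm{dist}(\delta(y_{t-1}),K_t)\ge\frac\kappa{\sqrt2}\big(\mathrm{dist}(a,S)+\mathrm{dist}(a,S^t)^2\big).$$
By the triangle inequality, $c_t\ge\frac14\mathrm{dist}(\delta(y_{t-1}),K_t)^2$. Also, $\delta$ preserves the $x$-coordinate. Hence
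$$
c_t\ge\frac{\kappa^2}8\Big(\mathrm{dist}(\bar x_{t-1},S)+\mathrm{dist}(\bar x_{t-1},S^t)^2\Big)^2,
\qquad c_t\ge\frac12\|\bar x_t-\bar x_{t-1}\|^2. \tag{3}
$$
The deletion rule ensures $\mathrm{dist}(\bar x_{t-1},S^t)\ge r/4$. So every round of stage 2 has
$$c_t\ge\kappa^2r^4/2048. \tag{4}$$

**The learner's cost per deletion.** Suppose $s$ is deleted in round $t$, and the next deletion of the stage occurs in round $t'$. Put
$$q_j=\|\bar x_j-s\|,\qquad G_j=\min\{q_j,r/2\}^2.$$
Then $q_{t-1}\le r/4$ and $q_{t'-1}\ge3r/4$, so $G_{t'-1}-G_{t-1}\ge3r^2/16$.

Fix $t\le j<t'$. If $q_{j-1}\ge r/2$, then $G_j\le G_{j-1}$. Otherwise $q_{j-1}=\mathrm{dist}(\bar x_{j-1},S)$. In that case (3) gives $q_{j-1}\le\sqrt{8c_j}/\kappa$ and $|q_j-q_{j-1}|\le\sqrt{2c_j}$. In both cases,
$$G_j-G_{j-1}\le 8c_j/\kappa+2c_j\le9c_j/\kappa.$$
Summing over $j$ yields
$$\sum_{j=t}^{t'-1}c_j\ge\kappa r^2/48. \tag{5}$$

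**Conclusion.** If stage 2 lasts $\tau$ rounds, then (4) shows that it costs at least $\tau\kappa^2r^4/2048$. Otherwise it contains $|S|-2\ge r^{-n}/3$ disjoint intervals between consecutive deletions. By (5), it then costs at least
$$\kappa r^{2-n}/144=\tau\kappa^2r^4/48.$$
Letting the number of phases grow, we find that the competitive ratio is at least
$$\frac{\tau^2\kappa^2r^4}{14\cdot2048}\ \ge\ c_0(\epsilon^2\tau^2)^{\frac n{n+2}}\ \ge\ c_0\Big(\frac{\epsilon^2}m\Big)^{\frac{d-1}{d+1}} .$$

**Part (b).** Take $\phi(x)=\kappa\|\bar x\|^2$, which does not depend on $m$. Run the same adversary with $r=(\epsilon\tau)^{-1/(n+1)}$. The offline bound is unchanged. Inequality (3) holds without the term $\mathrm{dist}(\bar x_{t-1},S)$, so (4) still holds.

To replace (5), consider consecutive deletions $J$ rounds apart. Between them, $\bar x$ moves by at least $r/2$. These rounds therefore cost at least
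$$\max\Big\{\frac{r^2}{8J},\ \frac{J\kappa^2r^4}{2048}\Big\}\ge\frac{\kappa r^3}{128}.$$
A stage that ends early costs at least $\kappa r^{3-n}/384=\tau\kappa^2r^4/128$. The ratio is again at least $\tau^2\kappa^2r^4/(14\cdot2048)$, which is now at least $c_0(\epsilon^2/m)^{1-2/d}$. ∎

### 4.2 Proof of Theorem 3

In the *evader problem* on a finite metric space, each request names a point. The evader must then occupy some other point, and it pays the distance it moves. On $N$ points this is the $(N-1)$-server problem, with the evader at the unoccupied point. We use the following theorem of Bubeck, Coester and Rabani [15].

> On every $N$-point metric space, the randomized competitive ratio of the $(N-1)$-server problem is $\Omega(\log N)$, even when an arbitrary additive constant is allowed.

Our simulation loses a small amount on each request. The next lemma, proved in Appendix A, shows that this loss is harmless.

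**Lemma 8.** *Fix a finite metric space and $\rho'\ge0$. Suppose that for every $\xi>0$, some randomized evader has expected cost at most $\rho'\,\mathrm{opt}+\xi J+\beta_\xi$ on every sequence of $J$ requests, for all $J$. Then some randomized evader is $\rho'$-competitive.*

**A nearly stationary parabola.** Translate so that $p=0$. Put $A=D\delta(0)$, $B=D^2\delta(0)$ and $E=\ker(I-A)$. Since $\|A\|\le1$, the equation $Au=u$ implies
$$\|A^\top u-u\|^2=\|A^\top u\|^2-\|u\|^2\le0.$$
By symmetry, $E=\ker(I-A^\top)$. Hence $I-A$ maps $E^\perp$ bijectively onto itself.

For $u\in E$, the function $y\mapsto\|D\delta(y)u\|^2$ has a local maximum at $0$. Differentiating gives $\langle u,B[u,v]\rangle=0$ for all $v$. Polarizing this identity on $E$ gives, for every $u\in E$,
$$\langle u,B[e,e]\rangle=-\langle e,B[u,e]\rangle=-\langle e,B[e,u]\rangle=0.$$
So $B[e,e]$ is a nonzero vector of $E^\perp$. There are therefore $\kappa>0$ and a unit vector $\nu\in E^\perp$ with
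$$\tfrac12B[e,e]=\kappa(I-A)\nu.$$
Note that $\langle e,A\nu\rangle=0$. Also $\alpha:=\langle\nu,A\nu\rangle<1$, because $A\nu\ne\nu$.

Identify $(x,z)\in\mathbb R^2$ with $xe+z\nu$. Fix $N\ge2$ and a small $\sigma>0$, and put
$$h=\sigma/N,\qquad S=\{h,2h,\dots,Nh\}.$$
For $(x,z)\in K(S)$, let $g=z-\kappa x^2$ be the height above the parabola. Then $0\le x\le\sigma$ and $0\le g\le z\le\kappa\sigma^2$. Taylor's theorem gives, uniformly on $K(S)$,
$$\big\|\delta(x,z)-(xe+\kappa x^2\nu+gA\nu)\big\|\le\eta,\qquad\text{where }\eta=o(\sigma^2)\text{ as }\sigma\to0. \tag{6}$$

**Movement and height are both charged.** Suppose $y_1,\dots,y_T\in K(S)$. Take the components of $y_t-\delta(y_{t-1})$ along $e$ and $\nu$. By (6), for $t\ge2$,
$$c_t+\eta\ge|x_t-x_{t-1}|,\qquad c_t+\eta\ge\kappa(x_t^2-x_{t-1}^2)+g_t-\alpha g_{t-1}.$$
Summing, and writing $Q=\mathrm{cost}(ALG)+T\eta$, we obtain
$$\sum_{t=2}^T|x_t-x_{t-1}|\le Q,\qquad(1-\alpha)\sum_{t=1}^Tg_t\le Q+3\kappa\sigma^2. \tag{7}$$

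**Simulating an evader.** Suppose $ALG$ is $\rho$-competitive. Let $M=\lceil4/(\kappa h)\rceil$. When the evader receives its $j$th request $q_j\in S$, present $K(S\setminus\{q_j\})$ to $ALG$ for $M$ rounds.

Among these rounds, choose $t_j$ to minimize $\mathrm{dist}(x_t,S\setminus\{q_j\})$, and call the minimum $D_j$. Move the evader to a point $s_j\in S\setminus\{q_j\}$ nearest to $x_{t_j}$. This defines an online evader.

Let $G_j$ be the sum of $g_t$ over these $M$ rounds. Lemma 7 with $a=x_t$ gives $g_t\ge\kappa D_j^2$, so $G_j\ge4D_j^2/h$. It follows that $D_j\le h/4+G_j$, and thus
$$|s_j-s_{j-1}|\le|x_{t_j}-x_{t_{j-1}}|+h/2+G_j+G_{j-1}.$$
If $s_j\ne s_{j-1}$, the term $h/2$ is at most half of the left side and can be absorbed. Summing and using (7), the evader's cost is at most
$$\Gamma Q+O(1),\qquad\text{where }\Gamma=2+\frac4{1-\alpha}.$$
Here and below, $O(1)$ is independent of the request sequence.

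**Comparing the optima.** Let $\mathrm{opt}$ be the cost of an optimal offline evader on $S$. Lift its positions $s$ to the points $P_s$. For small $\sigma$ we have $\|P_s-P_{s'}\|\le2|s-s'|$, and (6) gives $\|\delta(P_s)-P_s\|\le\eta$. Hence
$$\mathrm{cost}(OPT)\le2\,\mathrm{opt}+T\eta+O(1).$$

With $J$ evader requests we have $T=MJ$. Rescale $S$ to $\{1,\dots,N\}$. We have constructed an evader on this space with expected cost at most
$$2\Gamma\rho\cdot\mathrm{opt}+\Gamma(\rho+1)\frac{M\eta}{h}\,J+O(1).$$
For fixed $N$, we have $M\eta/h=O(\eta/h^2)\to0$ as $\sigma\to0$. Lemma 8 and [15] now give $2\Gamma\rho=\Omega(\log N)$. Since $\Gamma$ and $\rho$ do not depend on $N$, this is a contradiction. All requests used lie within $O(\sigma)$ of $p$. ∎

### 4.3 Proof of Theorem 4

Put $n=d-1$ and $\eta=1-L^2$. We may assume $\eta\le2^{-9}$, since otherwise the claimed bound is below $1$ for small $c_0$. Define
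$$\kappa=\tfrac12L\sqrt\eta,\qquad r=\eta^{1/(2n+4)},\qquad \delta(x,z)=\big(L^2x,\ \kappa\min\{\|x\|^2,1\}\big).$$
The map is $L$-Lipschitz because $L^4+4\kappa^2=L^2$. Let $S=S_r$ and $N=|S|$.

**The requests.** The adversary requests $K_t=K(S\setminus\{s_t\})$, where $s_1$ is arbitrary. For $t\ge2$, it lets $s_t$ be the point of $S$ within $r/4$ of $x_{t-1}$ if there is one, and sets $s_t=s_{t-1}$ otherwise. Thus for $t\ge2$ we have $\|x_{t-1}\|\le1$ and $\mathrm{dist}(x_{t-1},S\setminus\{s_t\})\ge r/4$.

**The learner's cost.** For $t\ge2$ and $a=x_{t-1}$,
$$\ell_a(\delta(y_{t-1}))=2\kappa\eta\|a\|^2\le\kappa r^2/32,$$
because $r^2\ge\eta^{1/3}\ge64\eta$. By Lemma 7, $\ell_a\ge\kappa r^2/16$ on $K_t$. Therefore
$$c_t\ge\frac{\kappa r^2}{32\sqrt2}. \tag{8}$$
The first component of $\delta$ also gives $\|x_t-x_{t-1}\|\le c_t+\eta$.

**The offline cost.** Maintain $N-1$ offline solutions, one at each $P_s$ with $s\ne s_t$. When the forbidden point changes from $s$ to $s'$, move the solution at $P_{s'}$ to $P_s$. Each solution pays at most $\eta$ per round to cancel the drift. The moving solution pays at most $\sqrt2\|s-s'\|$ more.

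Consider any such change except the first. The learner's $x$-coordinate was within $r/4$ of $s$ at the previous change, and is now within $r/4$ of $s'$. In between, it has travelled at least $\|s-s'\|/2$. Averaging over the $N-1$ solutions gives
$$\mathrm{cost}(OPT)\le\eta T+\frac{2\sqrt2\,(\mathrm{cost}(ALG)+\eta T)}{N-1}+O(1).$$

By (2), $1/(N-1)\le2r^n$. By (8) and $\eta/(\kappa r^2)\le3r^n$, we also have $\eta T\le O(r^n)\,\mathrm{cost}(ALG)+1$. Hence
$$\mathrm{cost}(OPT)\le O(r^n)\,\mathrm{cost}(ALG)+O(1),$$
with an absolute constant in $O(r^n)$. By (8), $\mathrm{cost}(ALG)\to\infty$ as $T\to\infty$. The ratio is therefore at least $c_0r^{-n}=c_0(\eta^{-1/2})^{(d-1)/(d+1)}$. ∎

## 5 Connection to Online Control

Consider the system $y_{t+1}=\delta(y_t)+u_t$. As in [1], eliminating $u_t$ turns online control into online optimization without changing any cost. A quadratic input cost gives the squared model. The fuel cost $\|u_t\|$, with convex state constraints revealed online, gives the norm model. All our bounds therefore apply to control policies. The impossibility result also survives predictions.

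**Corollary 9.** *Consider minimum-fuel control of $y_{t+1}=\delta_\theta(y_t)+u_t$ under convex constraints $y_t\in K_t$, with $\delta_\theta$ as in Example 1. Fix any $W\ge0$. No randomized policy that sees $K_t,\dots,K_{t+W}$ before choosing $y_t$ is competitive. The linearization of the system at any point has a deterministic $2$-competitive policy with $W=0$.*

*Proof.* We use the duplication argument of [4]. In Section 4.2, present each body $M+W$ times and choose $t_j$ among the first $M$ rounds. The actions in those rounds do not depend on later evader requests, so the evader is still online. Since $(M+W)\eta/h\to0$, the rest of the proof is unchanged. Every linearization is affine and nonexpansive, so the last claim is Theorem 6(a). ∎

## 6 Concluding Remarks

Bound (1) is the same for linear and nonlinear switching costs, and our results mark two limits of this agreement. If the dynamics are only assumed stable, nonlinearity raises the deterministic ratio from $O(m^{-1/2})$ to $m^{-1+\Theta(1/d)}$. If the square is removed, nonlinearity raises the ratio from at most $d$ to infinity.

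We have not determined the exact exponents in fixed dimension. In the squared model the exponent lies between $(d-1)/(d+1)$ and $d/(d+1)$. For planar contractions, the exponent of $1/(1-L)$ lies between $1/6$ and $1/2$. Theorems 1 and 4, unlike Theorem 3, concern deterministic algorithms only. It would also be interesting to extend the criterion of Theorem 3 to a characterization of the nonexpansive maps that admit competitive algorithms.

# Appendix

## A Proof of Lemma 8

Let $\Delta$ be the diameter of the space. Fix $J$ and a distribution $\mu$ on request sequences of length $J$. Let $V$ be the least expected cost under $\mu$ of a deterministic online evader from the given starting point.

Concatenate $k$ independent samples of $\mu$. Every online evader pays at least $V-\Delta$ in expectation on each sample. The expected offline cost is at most $k(\mathbb E_\mu\mathrm{opt}+\Delta)$. Apply the hypothesis, divide by $k$, and let $k\to\infty$ and then $\xi\to0$. This gives
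$$V\le\rho'\,\mathbb E_\mu\mathrm{opt}+(\rho'+1)\Delta.$$

Now apply the minimax theorem to the finite game with payoff $\mathrm{cost}-\rho'\,\mathrm{opt}$. It gives a randomized evader with expected cost at most $\rho'\,\mathrm{opt}+(\rho'+1)\Delta$ on every sequence of length $J$. The same bound holds on shorter sequences, because repeating the last request does not change $\mathrm{opt}$.

Deterministic evaders form a countable product of finite sets, which is compact and metrizable. The cost on a fixed sequence is continuous on this space. A weak subsequential limit of our randomized evaders as $J\to\infty$ therefore satisfies the bound on all sequences. ∎

## B Proof of Theorem 5

**Part (a).** Let $\delta(y)=Ay$. Since $\sup_j\|A^j\|\le\Lambda$, the Kreiss matrix theorem [19] gives a Hermitian matrix $H$ with
$$C^{-1}I\preceq H\preceq CI,\qquad A^*HA\preceq H,\qquad C=C(d,\Lambda).$$
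As $A$ is real, we may replace $H$ by its real part. If $A^2=A$, we can instead take $H=A^\top A+(I-A)^\top(I-A)$, and then $C$ depends only on $\Lambda$.

In the inner product defined by $H$, the map is nonexpansive and the hitting costs are $(m/C)$-strongly convex. By (1), ROBD in this inner product has ratio at most $1+\sqrt{C/m}$. Returning to the original switching cost loses a factor of at most $C^2$.

**Part (b).** We write $\lesssim$ for inequality up to a factor depending on $d$ and $\Lambda$. Put
$$\tau=\lceil m^{-d/(2d+2)}\rceil,\qquad r(C)=\Lambda\sqrt{2\tau C},\qquad R(C)=4\tau^{1/d}r(C).$$
Then $1/m\le\tau^{2+2/d}$. Since $d\ge2$, we also have $R(C)^2\lesssim\tau^2C$. It suffices to achieve ratio $\lesssim\tau^2$.

*Candidates.* Split time into blocks of $\tau$ rounds, and consider the block $a+1,\dots,a+\tau$. A *candidate* at round $t$ of this block is any sequence $w=(w_{a-\tau+1},\dots,w_t)$. Its cost is the sum of its hitting costs and the switching costs between its consecutive entries. In the first block, candidates instead start at $w_0=y_0$ and have the usual cost. Let $C_t$ be the minimum cost of a candidate. The minimum is attained, by continuity and coercivity.

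Let $w$ have cost at most $C$, and let $0\le s'-s\le\tau$. Telescoping and Cauchy–Schwarz give
$$\|w_{s'}-\delta^{s'-s}(w_s)\|\le\Lambda\sum_{j=s+1}^{s'}\|w_j-\delta(w_{j-1})\|\le r(C). \tag{9}$$

Any two candidates $w,w'$ of the same block with cost at most $C$ satisfy
$$\|w_a-w'_a\|\le R(C). \tag{10}$$
This is trivial in the first block. Otherwise, some round $s$ of the preceding block has
$$\tfrac m4\|w_s-w_s'\|^2\le f_s(w_s)+f_s(w_s')\le2C/\tau.$$
Then (9) gives $\|w_a-w_a'\|\le\Lambda\sqrt{8C/(m\tau)}+2r(C)\le R(C)$.

*The algorithm.* Fix a surjection $\gamma:[0,1]\to[-1,1]^d$ with $\|\gamma(u)-\gamma(u')\|\le H_d|u-u'|^{1/d}$ for a constant $H_d$. Such curves exist [20].

Start a new *epoch* in the first round of each block, and whenever $C_t$ exceeds the current budget $C$. At the start of an epoch, set $C=2C_t$, choose a minimum-cost candidate $\hat w$, and put
$$z^i=\hat w_a+R(C)\gamma(i/\tau),\qquad i=0,\dots,\tau.$$
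For $s>a$, let $y_s^i$ minimize $f_s$ over the closed ball of radius $(1+4\Lambda H_d)r(C)$ around $\delta^{s-a}(z^i)$. In round $t$ of the epoch, play $y_t^i$ for the least $i$ with
$$\sum_{s=a+1}^tf_s(y_s^i)\le C.$$

Such an $i$ exists. Take a candidate $w$ of cost $C_t\le C$. By (10), $w_a$ is within $H_d\tau^{-1/d}R(C)=4H_dr(C)$ of some $z^i$. By (9), each $w_s$ with $a<s\le t$ lies in the corresponding ball. Hence $f_s(y^i_s)\le f_s(w_s)$.

*Cost within an epoch.* The chosen index never decreases, so the hitting costs total at most $(\tau+1)C$. If consecutive rounds use indices $i\le i'$, then
$$\|y_t-\delta(y_{t-1})\|\lesssim r(C)+\|z^{i'}-z^i\|\lesssim r(C)\big(1+(i'-i)^{1/d}\big).$$
Since $d\ge2$ and $i'-i$ is an integer, the switching cost is $\lesssim\tau C(1+i'-i)$. So the epoch costs $\lesssim\tau^2C$, apart from the switching cost of its first round.

*Cost of starting an epoch.* Suppose $y_t$ is played with budget at most $C'$. Let $w$ be a candidate of the same block, defined at time $t$, with cost at most $C'$. The construction, (9) and (10) give
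$$\|y_t-w_t\|\lesssim R(C'). \tag{11}$$
We combine this with the inequality
$$\|y_t-\delta(y_{t-1})\|\le\|y_t-w_t\|+\|w_t-\delta(w_{t-1})\|+\Lambda\|w_{t-1}-y_{t-1}\|.$$

For an epoch that starts inside a block, take $w$ to be its own $\hat w$, and apply (11) at times $t$ and $t-1$. The first switch then costs $\lesssim\tau^2C$.

For the first round of block $j$, take $w$ to be the offline optimum. Let $\bar C_j$ be its cost in blocks $j-1$ and $j$, where block $0$ is empty and $\bar C_0=0$. Every budget in block $j$ is at most $2\bar C_j$. Apply (11) in blocks $j$ and $j-1$, using $w_0=y_0$ when $j=1$. This switch costs $\lesssim\tau^2(\bar C_j+\bar C_{j-1})$.

*Summation.* Within block $j$, the budget at least doubles from one epoch to the next. The budgets therefore sum to at most $4\bar C_j$. Hence
$$\mathrm{cost}(ALG)\lesssim\tau^2\sum_j\bar C_j\le2\tau^2\,\mathrm{cost}(OPT).\qquad∎$$

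## C Proof of Theorem 6

**Part (a).** Let $\theta$ be uniform on the unit sphere. For convex $F:\mathbb R^d\to\mathbb R$, $\|u\|\le1$ and $\|Q\|\le1$, we claim that
$$\mathbb E\big[(1+\langle u,\theta\rangle)F(Q\theta)\big]\le\mathbb E\big[(1+\langle Qu,\theta\rangle)F(\theta)\big]. \tag{12}$$
For orthogonal $Q$, a change of variables gives equality. The left side is convex in $Q$ and the right side is affine in $Q$. By the singular value decomposition, every $Q$ with $\|Q\|\le1$ is a convex combination of orthogonal matrices. This proves (12).

Define the convex function
$$F_t(v)=\max\Big\{\langle v,w_t\rangle-\sum_{s=1}^t\|w_s-Aw_{s-1}-b\|\ :\ w_0=y_0,\ w_s\in K_s\Big\}.$$
Play the functional Steiner point $y_t=d\,\mathbb E[\theta F_t(\theta)]$. For $t=0$ this formula returns $y_0$. By the divergence theorem, $y_t$ is the average of $\nabla F_t$ over the unit ball. Wherever the gradient exists, it equals the endpoint $w_t$ of a maximizer. Hence $y_t\in K_t$ for $t\ge1$.

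For unit $\theta$, Cauchy–Schwarz gives
$$F_t(\theta)\le F_{t-1}(A^\top\theta)+\langle\theta,b\rangle.$$
Let $u$ be a unit vector. Multiply by $1+\langle u,\theta\rangle\ge0$, take expectations, and apply (12) with $Q=A^\top$. Writing $\Phi_t=\mathbb EF_t(\theta)$, we get
$$\Phi_t+\tfrac1d\langle u,y_t\rangle\le\Phi_{t-1}+\tfrac1d\langle u,Ay_{t-1}+b\rangle.$$
Maximizing over $u$ yields $c_t\le d(\Phi_{t-1}-\Phi_t)$. Finally, $\Phi_0=0$, and Jensen's inequality gives $\Phi_T\ge F_T(0)=-\mathrm{cost}(OPT)$. Summing over $t$ proves (a).

**Part (b).** Let $y_t^*$ be the offline optimum and $c_t^*$ its cost in round $t$. Put $D_t=\|y_t-y_t^*\|$. Since $y_t$ is the projection of $\delta(y_{t-1})$ onto a convex set containing $y_t^*$,
$$\sqrt{c_t^2+D_t^2}\le\|\delta(y_{t-1})-y_t^*\|\le LD_{t-1}+c_t^*.$$
By Cauchy–Schwarz,
$$\sqrt{1-L^2}\,c_t+LD_t\le LD_{t-1}+c_t^*.$$
Summing over $t$ proves the first claim.

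On the line, $y_t$ lies between $\delta(y_{t-1})$ and $y_t^*$. Thus
$$c_t+D_t=|\delta(y_{t-1})-y_t^*|\le D_{t-1}+c_t^*,$$
and summing proves the second claim. ∎
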